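# The Sharp Cost of Reusing a Nonlinear Latent in Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder trained as part of a diffusion model is often frozen and reused for another distribution. We determine what its score error on the source guarantees about this reuse. Suppose that the source has intrinsic dimension $d$, that it contains the target with weight $\omega$, and that the encoder has source score error $\delta\le\omega$. After the decoder is retrained, the worst-case target score error is
$$\min\{1,\ \sqrt{d\delta}/\omega\}$$
up to logarithmic factors. The upper bound holds for arbitrary encoders, needs no smoothness of the data, and does not involve the ambient dimension. The lower bound already holds for two Gaussians on nearby subspaces. Thus the critical source accuracy for reuse is $\omega^2/d$. The proof combines a transport inequality for Gaussian mixtures with a multiscale decomposition of the difference between the two scores.

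## 1 Introduction

Many score networks pass their input through a bottleneck [SSK+21, CHZW23], and pretrained latent spaces are routinely shared between datasets [RBL+22]. Yu and Yu [YY26] studied the limits of this practice for linear encoders and data near linear subspaces. They bounded the target score error of a frozen projector in terms of principal angles, and proposed training a shared representation on a source–target mixture. Their guarantee for mixed training concerns the score of the mixture. They left open nonlinear data, nonlinear representations, and the effect of errors in learning the representation.

For a learned nonlinear encoder there are no principal angles to inspect. Training controls one number, the score error on the training distribution. This leads to the question studied here: *how accurate must an encoder be on the source before it can be reused for a target that the source covers?*

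A change of measure does not answer this question. It shows that the encoder predicts the *source* score on target inputs, but the target score is a different function. The encoder may discard information that barely affects one score and matters for the other.

Single-distribution theory gives rates in terms of intrinsic dimension [CHZW23, ADR24], but does not address reuse. Work on transfer uses guidance [OXZC24], regular score offsets [YM26], small Wasserstein shifts [LCZY26], or a shared representation of the conditioning variable [CXZZ25]. For contrastive learning, a small pretraining loss makes the encoder an approximately sufficient statistic, and transfer follows [OLCM25, LM25]. That route is not available for score matching. For the source $\mathcal N(0,\frac kD I_D)$, a constant encoder has score error $O(k^2/D)$, which vanishes as $D\to\infty$, while it loses order $k$ nats about the clean sample.

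We are not aware of an earlier bound on the target score error of a general encoder that vanishes with its source score error. Our contributions are as follows.

- **An obstruction for accurate encoders.** Theorem 2 constructs an encoder with source error $\delta$ and irreducible target error of order $\sqrt{d\delta}/\omega$. In particular, no dimension-free guarantee that vanishes with $\delta$ exists.
- **A matching guarantee for every encoder.** Theorem 3 and Corollary 4 show that, up to logarithms, nothing worse can happen for any source, covered target and encoder. For a Lipschitz target denoiser, Theorem 6 uses only the dimension of the target.
- **Mixed training for general data.** Corollary 7 turns any bound on the pooled score error into a bound for each domain. Corollary 8 treats partly covered targets.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_r$ for the $L^r$ norm of a random variable, $H(\cdot\,|\,\cdot)$ for relative entropy, and $\gamma$ for the standard Gaussian measure. The symbol $\lesssim$ hides absolute constants unless stated otherwise. All data distributions have finite second moment.

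## 2 Preliminaries

### 2.1 Diffusion Models

**Framework.** Fix $0<t_0<T$. The Ornstein–Uhlenbeck forward process in $\mathbb R^D$ has marginals
$$X_t=\alpha(t)X_0+\sqrt{h(t)}\,W,\qquad \alpha(t)=e^{-t/2},\quad h(t)=1-e^{-t},\quad W\sim\gamma .$$
Thus $X_t/\alpha(t)$ is an observation of $X_0$ with noise variance $\sigma^2(t)=e^t-1$. We measure the length of the noise schedule by
$$\ell:=1+\log\frac{\sigma^2(T)}{\sigma^2(t_0)} .$$

**Score matching through an encoder.** An encoder is any measurable map $\Phi$ producing a latent $Z_t=\Phi(X_t,t)$ in a Euclidean space. It may also use independent randomness. The associated score models are
$$s_g(x,t)=\frac{g(\Phi(x,t),t)-x}{h(t)},$$
where the decoder $g$ is measurable. The architecture of [CHZW23, YY26] is the case $\Phi=V^\top x$, $g=Vf$.

For data $X_0\sim P$ with noised densities $p_t$, the structural risk of $\Phi$ is
$$\mathcal B(P;\Phi):=\inf_g\int_{t_0}^T\mathbb E_P\,|s_g(X_t,t)-\nabla\log p_t(X_t)|^2\,dt .$$
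Unlike [YY26], we do not divide by $T-t_0$. By Tweedie's formula,
$$\mathcal B(P;\Phi)=\int_{t_0}^T\delta_P(t)\,\frac{dt}{h(t)},\qquad 
\delta_P(t):=\frac{\mathbb E_P\big|\mathbb E_P[X_0|X_t]-\mathbb E_P[X_0|Z_t]\big|^2}{\sigma^2(t)} .\tag{1}$$
The score error of any trained network with encoder $\Phi$ is an upper bound on $\mathcal B(P;\Phi)$.

### 2.2 Source-target Setting

The encoder is trained on the source $P$ and reused for the target $Q$. The source loss does not constrain the encoder where the source has no mass, so some coverage is needed.

**Assumption 1.** $\omega Q\le P$ as measures, for some $\omega\in(0,1]$.

This includes class-conditional distributions, bounded reweightings, and mixed training with $P=(1-\omega)P_1+\omega Q$. In the last case $P_1$ and $Q$ are arbitrary and may be mutually singular.

We use a moment version of the MMSE dimension of [WV11]. The **intrinsic dimension** $d(P)$ is the smallest $d\ge1$ such that
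$$\big\|X_0-\mathbb E_P[X_0\mid X_0+\sigma W]\big\|_r\le\sigma\sqrt{rd}
\qquad\text{for all } r\ge2,\ \ \sigma^2\in[\tfrac12\sigma^2(t_0),\,\sigma^2(T)].\tag{2}$$
It is always finite, and it has the expected size in the usual models.

**Lemma 1.** *Always $d(P)\lesssim D$. Suppose that $X_0=X_{\rm sig}+\varsigma W'$, where $X_{\rm sig}\in\mathcal K$, the noise level $\varsigma\in[0,\bar\sigma]$ may be random, and $W'\sim\gamma$ is independent of $(X_{\rm sig},\varsigma)$. Then*
$$d(P)\lesssim 1+d_{\mathcal K}+D\bar\sigma^2/t_0$$
*in each of the following cases:*

1. *$\mathcal K$ is a union of $M$ subspaces of dimension at most $d_0$, and $d_{\mathcal K}=d_0+\log M$.*
2. *For every $\epsilon>0$, $\mathcal K$ is covered by $(1+\varrho/\epsilon)^{d_0}$ balls of radius $\epsilon$, and $d_{\mathcal K}=d_0\log(2+\varrho/\sqrt{t_0})$.*

The first case contains the noisy model of [YY26] and its mixtures. The second contains compact manifolds, with no condition on the density.

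## 3 Main Results

Section 3.1 gives the lower bound and Section 3.2 the matching upper bound. Section 3.3 applies them to mixed training.

### 3.1 Irreducible Error of an Accurate Encoder

**Theorem 2.** *There is $c>0$, depending only on $t_0$ and $T$, with the following property. Let $d\ge2$ be an integer, $\omega\le1/4$ and $0<\delta\le\omega^2/d$. There are standard Gaussians $P_1,Q$ on two $d$-dimensional subspaces of $\mathbb R^{2d}$, and an encoder $\Phi$ with $d+1$ coordinates, such that $P=(1-\omega)P_1+\omega Q$ satisfies*
$$\mathcal B(P;\Phi)\le\delta,\qquad \mathcal B(Q;\Phi)\ge c\,\frac{\sqrt{d\delta}}{\omega}.$$

The encoder is a natural one. It is the mixed projector of [YY26], with the mixing weights replaced by the posterior weights of the two components, and it also records those weights. It keeps the directions that the source denoiser uses at each input. These directions are tilted away from the target subspace.

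Taking $\omega=1/4$ and $\delta=\omega^2/d$, the source error tends to zero as $d\to\infty$ while the target error stays bounded below. No amount of target data or decoder capacity removes this error.

### 3.2 Achievability for Arbitrary Encoders

Our main theorem shows that this example is essentially the worst.

**Theorem 3.** *Suppose that Assumption 1 holds and $d(P)\le d$. Let $\Phi$ be any encoder with $\mathcal B(P;\Phi)\le\delta$, where $\delta>0$. Then*
$$\mathcal B(Q;\Phi)\lesssim\frac{\delta+L^5\sqrt{d\,\ell\,\delta}}{\omega},\qquad L:=4\log\frac{3d\ell}{\min\{\delta,1\}} .$$

Let $\mathfrak W(d,\omega,\delta)$ be the supremum of $\mathcal B(Q;\Phi)$ over all ambient dimensions and all $(P,Q,\Phi)$ satisfying these hypotheses.

**Corollary 4.** *For $d$ larger than an absolute constant and $0<\delta\le\omega\le1/4$,*
$$c\,\min\Big\{1,\frac{\sqrt{d\delta}}\omega\Big\}\ \le\ \mathfrak W(d,\omega,\delta)\ \le\ C\log^5\!\Big(\frac d\delta\Big)\min\Big\{1,\frac{\sqrt{d\delta}}\omega\Big\},$$
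*where $c,C>0$ depend only on $t_0$ and $T$.*

We describe the two ingredients of the proof. Rescale so that $Y=X+W$. Let $p$ be the law of $Y$, let $P_y$ be the posterior of $X$, and let $m(y)$ be its mean. Put $K(y,y')=H(P_y\,|\,P_{y'})$. Inputs that an accurate encoder confuses have close posterior means. The first ingredient turns closeness of means into closeness of posteriors, after a change of coupling.

**Proposition 5.** *Let $P$ be arbitrary. Let $\mu_0,\mu_1$ have finite second moments and finite entropy relative to $p$. Set*
$$\varepsilon=W_2(m_\#\mu_0,\,m_\#\mu_1),\qquad \Gamma=\varepsilon+\sqrt{2H(\mu_0|p)}+\sqrt{2H(\mu_1|p)} .$$
*Then $W_2(\mu_0,\mu_1)\le\Gamma$, and*
$$\inf_{Y_0\sim\mu_0,\ Y_1\sim\mu_1}\mathbb E\,K(Y_0,Y_1)\le\varepsilon\,\Gamma .$$

When $P$ is a point mass, the first bound is Talagrand's inequality [Tal96]. The proof uses a variational problem similar to the one for moment measures [San16]. Its central estimate is a version, for approximate optimizers, of the non-expansiveness of Wasserstein proximal maps proved in [CCF+26]. We prove the version that we need.

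Close posteriors need not have close target means, since a posterior can have very large variance in some directions. The second ingredient splits the difference of the two denoisers into bands along a stochastic localization [Eld13, EM22]. The band at scale $\Lambda$ has squared sensitivity about $\Lambda$ in any one direction. Summed over all directions and averaged over the noise schedule, its squared sensitivity is only about $d/\Lambda$. Proposition 5 charges the geometric mean of these two quantities, which is $\sqrt d$ at every scale.

For a regular target, one scale suffices and the dimension of the source plays no role.

**Theorem 6.** *Suppose that Assumption 1 holds, and fix $t$. Assume that $y\mapsto\mathbb E_Q[X_0\mid X_0+\sigma(t)W=y]$ is $\beta$-Lipschitz and has divergence at most $\beta d_Q$, where $\beta,d_Q\ge1$. If $\delta>0$ and $\delta_P(t)\le\delta$, then*
$$\delta_Q(t)\lesssim\frac\beta\omega\Big(\delta+\sqrt{\big(d_Q+\log\log(3\beta+1/\delta)\big)\,\delta}\Big).$$

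Consider the target of [YY26], with latent dimension $d_2$, ambient noise $\sigma_2$ and a $\beta_2$-Lipschitz core map. Their score decomposition gives the hypothesis with
$$\beta=\max\{1,\beta_2\},\qquad d_Q=d_2+\frac{D\sigma_2^2}{\sigma_2^2+\sigma^2(t)} .$$
The example of Theorem 2 has $\beta=1$ and $d_Q=d$. So in the range of that theorem, Theorem 6 is sharp up to constants whenever $d\gtrsim\log\log(1/\delta)$.

### 3.3 Mixed Source-target Training

**Corollary 7.** *Let $P=\sum_i\omega_iP_i$ be any mixture with $d(P)\le d$. If a network with encoder $\Phi$ has integrated score error at most $\delta$ for $P$, then for every $i$,*
$$\mathcal B(P_i;\Phi)\lesssim\big(\delta+L^5\sqrt{d\ell\delta}\big)/\omega_i .$$

The statement is deterministic, so it applies to an encoder learned from finite data by any algorithm. The approximation, optimization and statistical errors of representation learning all enter through $\delta$.

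It also gives a rule for the mixing weights. On a fixed schedule, and up to logarithms, a domain is protected once $\omega_i\gg\sqrt{d\delta}$. By Theorem 2, the condition $\omega_i\gg\delta$ suggested by a change of measure is not enough.

**Corollary 8.** *Let $P,\Phi,d,\delta$ be as in Theorem 3 and let $\omega\in(0,1]$. Let $Q$ be any distribution whose support has diameter $\varrho$ and whose uncovered mass $\eta=(Q-P/\omega)_+(\mathbb R^D)$ is at most $1/2$. Then*
$$\mathcal B(Q;\Phi)\lesssim\frac{\delta+L^5\sqrt{d\ell\delta}}\omega+\frac{\eta\varrho^2}{t_0}.$$

## 4 Discussion

For covered targets, the worst-case cost of freezing an encoder is determined, up to logarithms, by three numbers: the source error, the weight of the target and the intrinsic dimension. Curvature, multimodality and irregularity of the data cost at most logarithmic factors beyond the two-subspace example.

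As in [YY26], the encoder acts on the noisy sample. Models that encode a clean sample nonlinearly and then add noise in the latent space are not covered. We also retrain the whole decoder. If its range is frozen, the output-side obstruction of [YY26] remains.

Our bounds concern the best decoder. The excess risk of a fitted decoder must be added before applying a sampling guarantee such as [CCL+23]. The lower bound concerns score error, which need not be fully visible in the generated distribution [KTV26]. We have not optimized the power of $L$, and we do not know whether Theorem 3 holds with the dimension of the target in place of that of the source.

## Appendix A. Additional Key Definitions

At a fixed time, put $X=X_0/\sigma(t)$ and $Y=X+W$. We keep the names $P,Q$ for the rescaled laws and write $p,q$ for the corresponding laws of $Y$. Define
$$\psi(y)=\log\int e^{\langle x,y\rangle-|x|^2/2}\,P(dx).$$
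Then $p=e^\psi\gamma$, the function $\psi$ is smooth and convex, and $m=\nabla\psi$. Since $\psi(y)\le|y|^2/2$, convexity shows that $\psi$ grows at most quadratically and $m$ at most linearly. Also
$$K(y,y')=\psi(y')-\psi(y)-\langle m(y),y'-y\rangle .\tag{3}$$
Define $\psi_Q,m_Q,K_Q$ in the same way from $Q$.

Under Assumption 1, let
$$w=\omega\,\frac{dQ}{dP}\in[0,1],\qquad \varphi(y)=\int w\,dP_y=\frac{\omega q(y)}{p(y)} .$$
Attach to $X$ a Bernoulli label with mean $w(X)$. The chain rule for relative entropy, applied first to the label, gives
$$K(y,y')\ge\varphi(y)\,K_Q(y,y').\tag{4}$$

Let $Y\sim p$ have latent $Z$, and let $Y'$ be a conditionally independent copy of $Y$ given $Z$. Then, for any vector field $f\in L^2(p)$,
$$\mathbb E|m(Y)-m(Y')|^2=2\delta_P(t),\qquad 
\omega\,\delta_Q(t)\le\mathbb E\big[\varphi(Y)\,|m_Q(Y)-f(Y')|^2\big].\tag{5}$$
For the inequality, use the decoder $\mathbb E[f(Y')|Z]$ and Jensen's inequality. The law of $(Y,Z)$ under $Q$ has density $\varphi(Y)/\omega$ with respect to its law under $P$.

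## Appendix B. Proof of Auxiliary Results

### Proof of Lemma 1

For any estimator $\hat X$ based on $X_0+\sigma W$, the left side of (2) is at most $2\|X_0-\hat X\|_r$, by conditional Jensen. Taking the observation itself as $\hat X$ gives $d(P)\lesssim D$. Since $\sigma^2\ge t_0/2$, this also settles the noise levels $\sigma\le\bar\sigma$.

For $\sigma>\bar\sigma$, define
$$\mathcal T=\Big\{\frac{x-x'}{\max\{\sigma,|x-x'|\}}:x,x'\in\mathcal K\Big\},\qquad |v|_{\mathcal T}=\sup_{u\in\mathcal T}\langle u,v\rangle .$$
Let $\hat X\in\mathcal K$ minimize the $|\cdot|_{\mathcal T}$-distance to the observation, up to an error $\sigma$. For $x,x'\in\mathcal K$ we have $|x-x'|\le\sigma+|x-x'|_{\mathcal T}$. Hence
$$|\hat X-X_{\rm sig}|\le2\sigma+2|\varsigma W'+\sigma W|_{\mathcal T}.$$
Gaussian concentration now gives
$$\|X_0-\hat X\|_r\lesssim\sigma\big(\mathbb E|W|_{\mathcal T}+\sqrt r\big)+\bar\sigma\sqrt D .$$

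In case 1, $\mathcal T$ lies in a union of $M^2$ unit balls of dimension at most $2d_0$. In case 2, its $\epsilon$-covering number is at most $(1+2\varrho/(\sigma\epsilon))^{2d_0}$. In both cases Dudley's inequality gives $(\mathbb E|W|_{\mathcal T})^2\lesssim d_{\mathcal K}$. ∎

### Proof of Proposition 5

Let $\mathcal C(\mu,\nu)$ be the largest expected inner product over couplings of $\mu$ and $\nu$. For $\mu$ with $H(\mu|\gamma)<\infty$, set
$$\Psi(\nu)=\sup_{\mu'}\{\mathcal C(\mu',\nu)-H(\mu'|\gamma)\},\qquad e(\mu,\nu)=\Psi(\nu)-\mathcal C(\mu,\nu)+H(\mu|\gamma)\ge0 .$$
Talagrand's inequality $W_2^2(\mu',\gamma)\le2H(\mu'|\gamma)$ bounds the root second moment of $\mu'$ by $\sqrt D+\sqrt{2H(\mu'|\gamma)}$. So the supremum is finite. Locally uniformly in $\nu$, it can be restricted to measures of bounded second moment. Hence $e(\mu,\cdot)$ is $W_2$-continuous. Write $\nu_i=m_\#\mu_i$.

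**Step 1: The endpoints.** By convexity, $\langle y',m(y)\rangle\le\psi(y')-\psi(y)+\langle y,m(y)\rangle$. Also $H(\mu'|\gamma)=H(\mu'|p)+\int\psi\,d\mu'\ge\int\psi\,d\mu'$. Together these give
$$\Psi(\nu_i)\le\int\big(\langle y,m(y)\rangle-\psi(y)\big)\,d\mu_i\le\mathcal C(\mu_i,\nu_i)-\int\psi\,d\mu_i .$$
Therefore
$$e(\mu_i,\nu_i)\le H(\mu_i|p).\tag{6}$$

**Step 2: Two maps from a common base.** Let $\nu$ have a density of finite entropy. Let $T_\mu$ denote the Brenier map from $\nu$ to $\mu$, and put $\mu^a=((1-a)T_\mu+aT_{\mu'})_\#\nu$. Convexity along generalized geodesics [AGS08, Propositions 9.3.2 and 9.3.9] states that
$$H(\mu^a|\gamma)\le(1-a)H(\mu|\gamma)+aH(\mu'|\gamma)-\tfrac12a(1-a)\|T_\mu-T_{\mu'}\|^2_{L^2(\nu)} .$$
Clearly $\mathcal C(\mu^a,\nu)\ge(1-a)\mathcal C(\mu,\nu)+a\,\mathcal C(\mu',\nu)$. Using $e(\mu^a,\nu)\ge0$ and optimizing over $a\in(0,1)$, we obtain
$$\|T_\mu-T_{\mu'}\|_{L^2(\nu)}\le\sqrt{2e(\mu,\nu)}+\sqrt{2e(\mu',\nu)} .\tag{7}$$

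**Step 3: Moving the base.** Let $(M_0,M_1)$ be an optimal coupling of $\nu_0$ and $\nu_1$, and let $V=M_1-M_0$, so that $\|V\|_2=\varepsilon$. Fix $\rho>0$ and an independent $G\sim\gamma$. For $s\in\mathbb R$, let $\nu^s$ be the law of $M^s=M_0+sV+\rho G$. Let $T^s_\mu$ be the Brenier map from $\nu^s$ to $\mu$.

Using $(T_\mu^s(M^s),M^{s'})$ as a coupling gives
$$\mathcal C(\mu,\nu^{s'})\ge\mathcal C(\mu,\nu^s)+(s'-s)\,\mathbb E\langle T^s_\mu(M^s),V\rangle .\tag{8}$$
So $\mathcal C(\mu,\nu^s)$ and $\Psi(\nu^s)$ are finite convex functions of $s$.

Fix a point $s$ at which both are differentiable, and choose $\mu^{(n)}$ with $e(\mu^{(n)},\nu^s)\to0$. By (8), for all $s'$,
$$\Psi(\nu^{s'})\ge\Psi(\nu^s)-e(\mu^{(n)},\nu^s)+(s'-s)\,\mathbb E\langle T^s_{\mu^{(n)}}(M^s),V\rangle .$$
Hence these slopes converge to $\frac d{ds}\Psi(\nu^s)$. With (7), this gives
$$\Big|\frac d{ds}e(\mu,\nu^s)\Big|=\lim_n\Big|\mathbb E\big\langle (T^s_{\mu^{(n)}}-T^s_\mu)(M^s),V\big\rangle\Big|\le\varepsilon\sqrt{2e(\mu,\nu^s)} .$$
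It follows that $s\mapsto\sqrt{2e(\mu,\nu^s)}$ is $\varepsilon$-Lipschitz.

Apply this to $\mu_0$ starting from $s=0$, and to $\mu_1$ starting from $s=1$. By (6), (7) and continuity, uniformly in $s\in[0,1]$,
$$\|T^s_{\mu_0}-T^s_{\mu_1}\|_{L^2(\nu^s)}\le\Gamma+o(1)\qquad(\rho\to0).\tag{9}$$
This proves $W_2(\mu_0,\mu_1)\le\Gamma$.

**Step 4: The posterior cost.** Let $\mathcal T_{01}$ be the infimum in the statement, and let $\mathcal T_{10}\ge0$ be the same quantity with the measures exchanged. By (3) and gluing,
$$\mathcal T_{01}\le\int\psi\,d(\mu_1-\mu_0)+\mathcal C(\mu_0,\nu_0)-\mathcal C(\mu_1,\nu_0).$$
Adding the analogous bound for $\mathcal T_{10}$ gives
$$\mathcal T_{01}+\mathcal T_{10}\le\big[\mathcal C(\mu_1,\nu_1)-\mathcal C(\mu_0,\nu_1)\big]-\big[\mathcal C(\mu_1,\nu_0)-\mathcal C(\mu_0,\nu_0)\big].$$
By (8) and (9), the derivative of $\mathcal C(\mu_1,\nu^s)-\mathcal C(\mu_0,\nu^s)$ is at most $\varepsilon(\Gamma+o(1))$ for almost every $s\in[0,1]$. Integrate and let $\rho\to0$. ∎

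We use the proposition through the following conditional form. It allows a test direction that depends on the pair $(Y,Y')$, at a price set by the noise added to that direction.

**Lemma 9.** *Let $Y,Y'$ both have law $p$. Let an event $A$ and a vector $\Delta$ be determined by $(Y,Y')$, and put*
$$\pi_A=\mathbb P(A)>0,\qquad a^2=\mathbb E[|\Delta|^2\mid A]\in(0,\infty),\qquad\varepsilon_A^2=\mathbb E[|m(Y)-m(Y')|^2\mid A].$$
*For $N\ge1$ and an independent $G\sim\gamma$, set*
$$U=\Delta+\frac{a}{\sqrt N}\,G,\qquad\Gamma_A=\varepsilon_A+2\sqrt{N+2\log(1/\pi_A)} .$$
*Suppose that $Y\in\mathcal Y$ on $A$, and that $F(y,u)-F'(y',u)\le K(y,y')$ for all $y\in\mathcal Y$ and all $y',u$. If $F(Y,U)$ and $F'(Y',U)$ are integrable on $A$, then*
$$\mathbb E[F(Y,U)-F'(Y',U)\mid A]\le\varepsilon_A\Gamma_A .$$
*If $K(y,y')$ is replaced by $|y-y'|^2$ in the hypothesis, the bound becomes $\Gamma_A^2$.*

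**Proof.** Work conditionally on $A$. Comparing the law of $U$ given $(Y,Y')$ with $\mathcal N(0,a^2I/N)$ shows that $I(U;Y,Y')\le N/2$. Let $\mu_0^u,\mu_1^u$ be the laws of $Y,Y'$ given $U=u$. The laws of $Y$ and $Y'$ given $A$ are at most $p/\pi_A$, so
$$\mathbb E\,H(\mu_i^U|p)\le N/2+\log(1/\pi_A).$$
Also $\mathbb E\,W_2^2(m_\#\mu_0^U,m_\#\mu_1^U)\le\varepsilon_A^2$.

Given $U=u$, the mean of $F-F'$ depends only on $\mu_0^u$ and $\mu_1^u$. It is therefore at most the optimal transport cost between them. Apply Proposition 5 for each $u$ and average, using the Cauchy–Schwarz and Minkowski inequalities. ∎

## Appendix C. Proof of Main Results

### C.1 Proofs for Section 3.1

#### Proof of Theorem 2

In this proof, constants may depend on $t_0$ and $T$.

**Step 1: Construction.** Identify $\mathbb R^{2d}$ with $2\times d$ matrices. Let $u_1=(1,0)^\top$, $u_2=(\cos\theta,\sin\theta)^\top$ and $\Pi_i=u_iu_i^\top$, where $d\theta^2\le c_0$ for a small constant $c_0$. Before rescaling, $P_1$ and $Q$ are the laws of $u_1\xi^\top$ and $u_2\xi^\top$, with $\xi\sim\mathcal N(0,I_d)$.

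Put $\lambda=\sigma^{-2}(t)$ and $\rho=\lambda/(1+\lambda)$. Under component $i$, the columns of $Y$ are independent with covariance $\Sigma_i=I+\lambda\Pi_i$. The denoisers are
$$m_Q(y)=\rho\,\Pi_2y,\qquad m(y)=\rho\,M_{\varphi(y)}\,y,\qquad M_\varphi=(1-\varphi)\Pi_1+\varphi\Pi_2 .$$
Let $e_+,e_-$ be the top and bottom unit eigenvectors of $M_{\varphi(y)}$, chosen continuously in $\varphi$, and let $y_\pm=e_\pm^\top y$. The encoder is
$$\Phi=(\varphi(y),\,y_+)\in\mathbb R^{d+1}.$$

**Step 2: Source error.** The matrix $M_\varphi$ has trace $1$ and determinant $\varphi(1-\varphi)\sin^2\theta$. Its bottom eigenvalue is therefore at most $2\varphi\theta^2$. The component of $m$ along $e_+$ is a function of $\Phi$, so
$$\delta_P(t)\le4\theta^4\,\mathbb E_P[\varphi^2|Y|^2].$$

Let $q_1$ be the noised density of $P_1$, so that $p\ge\frac34q_1$. The function $q^2/q_1$ is a multiple of the Gaussian density with column precision $\Sigma_2^{-1}+\rho(\Pi_1-\Pi_2)$. Its total mass is
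$$\det\big(I+\rho\,\Sigma_2(\Pi_1-\Pi_2)\big)^{-d/2}=(1+O(\theta^2))^{d}\le\tfrac98 .$$
Here we used that the trace and determinant of $\Sigma_2(\Pi_1-\Pi_2)$ are both $O(\theta^2)$. Since $\varphi=\omega q/p$, it follows that
$$\mathbb E_P[\varphi^2|Y|^2]\lesssim\omega^2d,\qquad\mathbb E_Q\,\varphi\le\tfrac14\cdot\tfrac43\cdot\tfrac98=\tfrac38 .$$
Thus $\delta_P(t)\lesssim\omega^2d\theta^4$, and $\varphi(Y)\le\frac12$ with probability at least $\frac14$ under $Q$.

**Step 3: Target error.** We have
$$m_Q(y)=\rho\,u_2\big(\langle u_2,e_+\rangle\,y_++\langle u_2,e_-\rangle\,y_-\big).$$
The angle of $e_+$ is half the argument of $1-\varphi+\varphi e^{2i\theta}$. Hence $|\langle u_2,e_-\rangle|\ge\sin(\theta/2)$ when $\varphi\le\frac12$.

Both $q$ and $\varphi$ are invariant under $y\mapsto yO$ for orthogonal $O$. So, given $\Phi$, the component $y_-^\perp$ of $y_-$ orthogonal to $y_+$ has mean zero under $Q$. Consequently
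$$\delta_Q(t)\ge\rho^2\sin^2(\theta/2)\;\mathbb E_Q\big[|Y_-^\perp|^2\,\mathbf 1\{\varphi\le\tfrac12\}\big].$$

Now $|y_-^\perp|=\min_c|(e_--ce_+)^\top y|$ is at least the smallest singular value of $y$. Since $\Sigma_2\succeq I$ and $d\ge2$, this singular value is at least $c_1\sqrt d$ with probability at least $\frac78$, for an absolute $c_1>0$. Hence $\delta_Q(t)\gtrsim d\theta^2$.

Finally take $\theta^4=c_2\delta/(\omega^2d)$ with $c_2$ small. The condition $\delta\le\omega^2/d$ ensures that $d\theta^2\le c_0$. Integrating with (1) proves the theorem. ∎

### C.2 Proofs for Section 3.2

#### Proof of Theorem 3

Put $\zeta=e^{-L}$, and note that $L\ge4$. We repeatedly use the following fact. If $|\vartheta|\le e^L$, $\|\vartheta\|_2\le x$ and $x\ge e^{-L}$, then Hölder's inequality gives
$$\|\vartheta V\|_2\le\|\vartheta\|_2^{1-2/L}\,\|\vartheta\|_\infty^{2/L}\,\|V\|_L\le e^4x\,\|V\|_L .\tag{10}$$
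Steps 1–5 concern a fixed time.

**Step 1: Regularizing the target weight.** Define
$$\mathcal D(y)=\|X-m(y)\|_{L^L(P_y)},\qquad \mathcal G=\{y:\mathcal D(y)\le e\sqrt{Ld}\}.$$
By (2), $\|\mathcal D(Y)\|_L\le\sqrt{Ld}$. Hence $p(\mathcal G^c)\le\zeta$.

Let $\tilde w=(1-\zeta)w+\zeta$ and $\tilde\varphi=(1-\zeta)\varphi+\zeta$, so that $\tilde\varphi\ge\max\{\varphi,\zeta\}$. Set
$$R=m_Q-m=\frac{\operatorname{Cov}_{P_y}(w,X)}{\varphi},\qquad\tilde R=\frac{\operatorname{Cov}_{P_y}(\tilde w,X)}{\tilde\varphi}=\Big(1-\frac\zeta{\tilde\varphi}\Big)R .$$
Hölder's inequality gives $|\operatorname{Cov}_{P_y}(w,X)|\le\varphi^{3/4}\mathcal D$. Therefore
$$\varphi\,|R-\tilde R|^2\le(\zeta/\tilde\varphi)^2\sqrt\varphi\,\mathcal D^2\le\sqrt\zeta\,\mathcal D^2 .$$
Using (5) with $f=m+\tilde R$, we obtain
$$\omega\,\delta_Q(t)\lesssim\delta_P(t)+Ld\sqrt\zeta+\mathbb E\big[\tilde\varphi(Y)\,|\tilde R(Y)-\tilde R(Y')|^2\big].\tag{11}$$

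**Step 2: Decomposition into bands.** Under $\mathbb P_y$, let $X\sim P_y$ and let $S$ be Bernoulli with mean $\tilde w(X)$. Let $O_s=sX+B_s$, $0\le s\le1$, where $B$ is an independent Brownian motion. Put
$$J=\lceil\log_2d\rceil,\qquad s_0=0,\qquad s_j=2^{j-1-J}\quad(1\le j\le J+1).$$
Let $\mathcal F_j=\sigma(O_s:s\le s_j)$ for $j\le J+1$, and let $\mathcal F_{J+2}$ be the whole $\sigma$-field. The scales are $\Lambda_0=2^J$ and $\Lambda_j=1/s_j$ for $1\le j\le J+1$. They satisfy $1\le\Lambda_j\le2d$, and $\Lambda_js_{j+1}\le2$ for $j\le J$.

Define
$$m_j=\mathbb E_y[X|\mathcal F_j],\qquad\phi_j=\mathbb E_y[S|\mathcal F_j],\qquad\xi_j=(S-\phi_j)(X-m_j).$$
Then $\phi_0=\tilde\varphi(y)$ and $\xi_{J+2}=0$. Hence
$$\tilde R=\sum_{j=0}^{J+1}\Xi_j,\qquad\Xi_j(y):=\frac{\mathbb E_y[\xi_j-\xi_{j+1}]}{\phi_0}=\mathbb E_y\Big[\Big(\frac{\phi_{j+1}}{\phi_0}-1\Big)(m_{j+1}-m_j)\Big].\tag{12}$$

Let $\vartheta_j=\sqrt{\phi_j/\phi_0}-1$. Then $|\vartheta_j|\le e^{L/2}$. By Jensen's inequality, $\mathbb E_y\vartheta_j^2=2-2\,\mathbb E_y\sqrt{\phi_j/\phi_0}$ is nondecreasing in $j$. We measure the activity of band $j$ by
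$$\eta_j(y)=\zeta+\mathbb E_y\vartheta_{j+1}^2\le3,\qquad v_j(y)=\mathbb E_y|m_{j+1}-m_j|^2+d\,\eta_j(y).$$

**Step 3: Size of a band.** Fix $j$, and write $\Lambda=\Lambda_j$ and $\Xi=\Xi_j$. Define two seminorms in $u$:
$$n_y(u)=\|\langle u,X-m_j\rangle\|_{L^L(\mathbb P_y)},\qquad 
\tilde n_y(u)=\phi_0^{-1/2}\|\langle u,\xi_j-\xi_{j+1}\rangle\|_{L^2(\mathbb P_y)}+|\langle u,\Xi(y)\rangle| .$$
The $L^L$ norms of $\langle u,m_{j+1}-m_j\rangle$ and $\langle u,X-m_{j+1}\rangle$ are at most $2n_y(u)$. Also $\|X-m_i\|_{L^L(\mathbb P_y)}\le2\mathcal D(y)$ for every $i$.

In (12), write $\phi_{j+1}/\phi_0-1=\vartheta_{j+1}(\vartheta_{j+1}+2)$. Cauchy–Schwarz and (10) give the first bound below. The second follows from the first, from (10), and from $\mathbb E_y(S-\phi_i)^2\le\phi_0$. For all $y$,
$$|\langle u,\Xi(y)\rangle|\lesssim\sqrt{\eta_j(y)}\;n_y(u),\qquad\tilde n_y(u)\lesssim n_y(u).\tag{13}$$

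For $y\in\mathcal G$ and $G\sim\gamma$, we claim that
$$n_y(u)\lesssim\sqrt{L\Lambda}\,|u|,\qquad\|n_y(G)\|_L\lesssim L\sqrt d,\tag{14}$$
$$\mathbb E\,\tilde n_y(G)^2\lesssim L\,v_j(y),\qquad\tilde n_y(u)^2\lesssim L\min\{\Lambda,v_j(y)\}\,|u|^2 .\tag{15}$$

For $j\ge1$, the first bound in (14) follows from
$$X-m_j=-\big(B_{s_j}-\mathbb E_y[B_{s_j}|\mathcal F_j]\big)/s_j .$$
For $j=0$, it follows from $y\in\mathcal G$ and $\Lambda_0\ge d$. The second bound follows by integrating over $G$ first, which gives $\|n_y(G)\|_L\lesssim\sqrt L\,\mathcal D(y)$.

For (15), write
$$\xi_j-\xi_{j+1}=(S-\phi_j)(m_{j+1}-m_j)+(\phi_{j+1}-\phi_j)(X-m_{j+1}).$$
The scalar factors satisfy
$$\mathbb E_y[(S-\phi_j)^2|\mathcal F_{j+1}]\le\phi_j+\phi_{j+1}\lesssim\phi_0(1+\vartheta_j^2+\vartheta_{j+1}^2),\qquad(\phi_{j+1}-\phi_j)^2\le8\phi_0(\vartheta_j^2+\vartheta_{j+1}^2).$$
So (10) and (13) give
$$\phi_0^{-1}\,\mathbb E_y|\xi_j-\xi_{j+1}|^2+|\Xi(y)|^2\lesssim\mathbb E_y|m_{j+1}-m_j|^2+\eta_j\mathcal D^2\lesssim L\,v_j(y).$$
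Up to a factor $2$, the left side bounds both $\mathbb E\,\tilde n_y(G)^2$ and $\tilde n_y(u)^2/|u|^2$. Together with (13) and (14), this proves (15).

**Step 4: Stability of a band.** Let $\tilde\varphi(y)\ge b>0$, let $y'$ be arbitrary, and put $k=(K(y,y')+\zeta)/b$. We claim that
$$|\langle u,\Xi(y)-\Xi(y')\rangle|\lesssim\sqrt k\,\big(\tilde n_y(u)+\tilde n_{y'}(u)\big)+\min\{1,k\}\big(n_y(u)+n_{y'}(u)\big).\tag{16}$$
For $k\ge1/100$ this follows from (13), so assume $k<1/100$. Then
$$\int\big(\sqrt{d\mathbb P_y}-\sqrt{d\mathbb P_{y'}}\big)^2\le K(y,y')\le kb .$$
In particular $\sqrt{\tilde\varphi(y')}\ge\sqrt b-\sqrt{kb}$, so $\tilde\varphi(y')\ge b/2$.

We compare both points with the common part $\mathbb P^\circ=\mathbb P_y\wedge\mathbb P_{y'}$. Let $\phi_i^\circ,m_i^\circ$ be the conditional means of $S,X$ given $\mathcal F_i$ under the normalization of $\mathbb P^\circ$. Put
$$C_i^\circ=\int(S-\phi_i^\circ)(X-m_i^\circ)\,d\mathbb P^\circ,\qquad\Xi^\circ=\frac{C_j^\circ-C_{j+1}^\circ}{\mathbb P^\circ(S=1)} .$$

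Let $\chi=1-d\mathbb P^\circ/d\mathbb P_y\in[0,1]$. Since $1-x\le2(1-\sqrt x)$ on $[0,1]$, we have $\mathbb E_y\chi^2\le4kb$. Expanding around the conditional means under $\mathbb P^\circ$ gives
$$\int\xi_i\,d\mathbb P^\circ=C_i^\circ+\int(\phi_i^\circ-\phi_i)(X-m_i)\,d\mathbb P^\circ .$$
The last integrand has mean zero under $\mathbb P_y$. Hence
$$\mathbb E_y\xi_i-C_i^\circ=\mathbb E_y[\chi\,\xi_i]-\mathbb E_y\big[\chi\,(\phi_i^\circ-\phi_i)(X-m_i)\big].\tag{17}$$

Next, $\phi_i-\phi_i^\circ=\mathbb E_y[\chi(S-\phi_i^\circ)|\mathcal F_i]$, so $|\phi_i-\phi_i^\circ|\le\mathbb E_y[\chi|\mathcal F_i]$. For $i\in\{j,j+1\}$, the last term of (17), tested against $u$, is therefore at most
$$\|\chi\|_2\,\|\chi\,\langle u,X-m_i\rangle\|_2\lesssim kb\;n_y(u).$$
Here we used (10) and $kb\ge\zeta$. Subtracting (17) for $i=j+1$ from (17) for $i=j$ yields
$$\big|\big\langle u,\ \phi_0\,\Xi(y)-\mathbb P^\circ(S=1)\,\Xi^\circ\big\rangle\big|\lesssim\sqrt{kb\phi_0}\;\tilde n_y(u)+kb\;n_y(u).$$

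Finally, using only $\phi_0\ge b/2$,
$$0\le\phi_0-\mathbb P^\circ(S=1)=\mathbb E_y[\chi S]\le2\sqrt{kb\phi_0}\le\phi_0/2 .$$
Since $|\langle u,\Xi(y)\rangle|\le\tilde n_y(u)$, the last two displays give
$$|\langle u,\Xi(y)-\Xi^\circ\rangle|\lesssim\sqrt k\,\tilde n_y(u)+k\,n_y(u).$$
The same argument applies at $y'$, with the same $\Xi^\circ$. This proves (16).

**Step 5: Error in one band.** Let $\Delta=\Xi(Y)-\Xi(Y')$. We show that
$$\mathbb E[\tilde\varphi(Y)|\Delta|^2]\lesssim L^2\sqrt{\delta_P(t)\,\Lambda\,\mathbb E v_j(Y)}+L^3d\sqrt\zeta .\tag{18}$$

By (13), $|\Xi|\lesssim\mathcal D$. So the event that $Y$ or $Y'$ lies outside $\mathcal G$ contributes $O(Ld\sqrt\zeta)$, by Cauchy–Schwarz. Partition its complement into the events
$$A=\{Y,Y'\in\mathcal G,\ \ b<\tilde\varphi(Y)\le2b,\ \ v/2<v_j(Y)+v_j(Y')\le v\},$$
where $b$ and $v$ are powers of two. On $\mathcal G$ we have $\zeta\le\tilde\varphi\le1$ and $d\zeta\le v_j\lesssim Ld$. So there are $O(L^2)$ such events.

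Fix one with $\pi_A>0$ and $a^2=\mathbb E[|\Delta|^2|A]>0$. Use the notation of Lemma 9 with
$$N=\max\{1,v/\Lambda\},\qquad\kappa=\min\{\Lambda,\sqrt{\Lambda v}\},\qquad\text{so that}\quad\kappa\sqrt N=\sqrt{\Lambda v}.$$
On $A$ we have $\eta_j\le\min\{3,v/d\}$ at both points. By (13), (14) and $\Lambda\le2d$,
$$|\Delta|^2\lesssim L\Lambda\min\{1,v/d\}\lesssim L\kappa\qquad\text{on }A.\tag{19}$$
Recall that $U=\Delta+aG/\sqrt N$. Conditionally on $A$, the bounds (14), (15) and (19) give
$$\|n_Y(U)\|_L\lesssim L\Lambda\sqrt{\min\{1,v/d\}}+\sqrt{\frac{L\Lambda v}{dN}}\;L\sqrt d\ \lesssim\ L^{3/2}\kappa,$$
$$\mathbb E\,\tilde n_Y(U)^2\lesssim L\min\{\Lambda,v\}\,a^2+\frac{Lv\,a^2}N\ \lesssim\ L\kappa\,a^2 .$$
The same bounds hold at $Y'$.

Put $\theta=C_1L^{3/2}\kappa$. We have $\sqrt k\,\tilde n\le\theta k+\tilde n^2/\theta$ and $\min\{1,k\}\,n\le\theta k+(n-\theta)_+$. So (16) implies that, for an absolute constant $C$ and whenever $\tilde\varphi(y)\ge b$,
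$$\langle u,\Xi(y)-\Xi(y')\rangle\le\frac{C\theta}b\big(K(y,y')+\zeta\big)+r_y(u)+r_{y'}(u),$$
where
$$r_y(u)=C\big(\tilde n_y(u)^2/\theta+(n_y(u)-\theta)_+\big).$$
Note that $(n-\theta)_+\le\theta(n/\theta)^L$. Hence, for a large absolute constant $C_1$, the conditional means of $r_Y(U)$ and $r_{Y'}(U)$ are each at most $a^2/4+C\theta\zeta$.

Apply Lemma 9 with
$$F=\frac b{C\theta}\big(\langle u,\Xi(y)\rangle-r_y(u)\big)-\zeta,\qquad F'=\frac b{C\theta}\big(\langle u,\Xi(y')\rangle+r_{y'}(u)\big).$$
Since $\mathbb E[\langle U,\Delta\rangle|A]=a^2$, it gives
$$b\,a^2\lesssim L^{3/2}\kappa\,(\varepsilon_A\Gamma_A+\zeta).$$

If $\pi_A\ge\zeta$ and $\varepsilon_A\le1$, then $\Gamma_A\lesssim\sqrt{LN}$, and so
$$b\,a^2\lesssim L^2\varepsilon_A\sqrt{\Lambda v}+L^{3/2}d\zeta .$$
If $\varepsilon_A>1$, the same bound follows directly from (19). The events with $\pi_A<\zeta$ contribute $O(L^3d\zeta)$ in total, again by (19).

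Multiply by $\pi_A$ and sum. Since $\sum_A\pi_A\varepsilon_A^2\le2\delta_P(t)$ and $\sum_A\pi_Av\le4\,\mathbb Ev_j(Y)$, Cauchy–Schwarz gives (18).

**Step 6: Integration over the noise schedule.** Let $\tau=-\log\sigma^2(t)$. Then $|d\tau|=dt/h(t)$, and $\tau$ ranges over an interval of length $\ell-1$. For the observation $Y_\tau=X_0+e^{-\tau/2}W$, define
$$M(\tau)=e^\tau\,\mathbb E_P\big|X_0-\mathbb E_P[X_0|Y_\tau]\big|^2,\qquad I(\tau)=-\mathbb E_P\log\mathbb E_P[\tilde w\,|\,Y_\tau].$$
Here $\tilde w$ is a function of $X_0$ that does not depend on $\tau$. On the interval extended to the right by $\log2$, we have $0\le M\le2d$ by (2), and $0\le I\le L$.

Let $j\le J$, $s=s_{j+1}$ and $\tau'=\tau+\log(1+s)$. Observing $Y$ and $\mathcal F_{j+1}$ is equivalent to observing $Y_{\tau'}$. Also $\mathbb E_y\vartheta_{j+1}^2\le-\mathbb E_y\log(\phi_{j+1}/\phi_0)$, because $2(1-\sqrt x)\le-\log x$. Therefore
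$$\mathbb Ev_j(Y)\le M(\tau)-\frac{M(\tau')}{1+s}+d\big(\zeta+I(\tau')-I(\tau)\big).$$
The differences $M(\tau)-M(\tau')$ and $I(\tau')-I(\tau)$ telescope under integration. They leave boundary terms of at most $2ds$ and $Ls$, respectively. Since $\Lambda_js\le2$ and $\Lambda_j\zeta\le2$,
$$\int\Lambda_j\,\mathbb Ev_j(Y)\,d\tau\lesssim d(\ell+L)\lesssim Ld\ell .\tag{20}$$
For $j=J+1$, (20) holds because $\Lambda_j=1$ and $\mathbb Ev_j(Y)\lesssim d$.

There are $J+2\lesssim L$ bands. Combining (1), (11), (12), (18) and (20) with Cauchy–Schwarz gives
$$\omega\,\mathcal B(Q;\Phi)\lesssim\delta+L^4\sqrt{Ld\ell\delta}+L^5d\ell\,e^{-L/2}.$$
The last term is $O(d\ell e^{-L/4})$, which is $O(\delta)$ by the choice of $L$. ∎

#### Proof of Corollary 4

For the lower bound, apply Theorem 2 with accuracy $\min\{\delta,\omega^2/d\}$ and dimension $\lfloor d/C'\rfloor$. Here $C'$ is a large enough absolute constant that Lemma 1 gives $d(P)\le d$.

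Theorem 3 gives the upper bound $C\log^5(d/\delta)\sqrt{d\delta}/\omega$. For the other term in the minimum, keep the optimal source decoder. The entropy dissipation identity
$$\frac d{dt}H(q_t|p_t)=-\frac12\,\mathbb E_Q|\nabla\log q_t-\nabla\log p_t|^2$$
and the bound $q_t\le p_t/\omega$ give
$$\mathcal B(Q;\Phi)\le2\delta/\omega+4\log(1/\omega)\lesssim\log(d/\delta).\qquad∎$$

#### Proof of Theorem 6

Let $\Delta=m_Q(Y)-m_Q(Y')$. By (5), it suffices to bound $\mathbb E[\varphi(Y)|\Delta|^2]$. Put $J=\lceil2\log_2(\beta(2+d_Q/\delta))\rceil$, and consider the partition
$$A_j=\{2^{-j-1}<\varphi(Y)\le2^{-j}\}\quad(0\le j<J),\qquad A_J=\{\varphi(Y)\le2^{-J}\}.$$
On $A_j$ use the notation of Lemma 9 with $N=d_Q$, writing $\pi_j,a_j,\varepsilon_j,\Gamma_j$. Events with $\pi_j=0$ or $a_j=0$ can be ignored.

Let $\theta=1/(2\beta)$. By convexity of $\psi_Q$ and (3),
$$\theta\langle u,m_Q(y)\rangle-\big[\psi_Q(y'+\theta u)-\psi_Q(y')\big]\le K_Q(y,y').\tag{21}$$
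The Laplacian of $\psi_Q$ is at most $\beta d_Q$. By the heat equation, averaging $\psi_Q$ over the noise $\theta a_jG/\sqrt{d_Q}$ therefore raises it by at most $\theta^2\beta a_j^2/2$. Since also $\nabla^2\psi_Q\preceq\beta I$, the left side of (21), evaluated at $(Y,Y',U)$, has conditional mean at least
$$\theta a_j^2-\theta^2\beta a_j^2=\frac{a_j^2}{4\beta}.$$

For $j<J$, (4) gives $K_Q\le2^{j+1}K$ whenever $\varphi(y)>2^{-j-1}$. For $j=J$, we use $K_Q(y,y')\le\beta|y-y'|^2/2$. Lemma 9 then yields
$$2^{-j}a_j^2\le8\beta\,\varepsilon_j\Gamma_j\quad(j<J),\qquad a_J^2\le2\beta^2\,\Gamma_J^2 .$$

Let $\bar\Gamma^2=\sum_j\pi_j\Gamma_j^2$. The entropy of the partition is at most $\log(J+1)$, so $\bar\Gamma^2\lesssim\delta+d_Q+\log(J+1)$. Summing over $j$,
$$\mathbb E[\varphi(Y)|\Delta|^2]\lesssim\beta\sqrt\delta\,\bar\Gamma+2^{-J}\beta^2\bar\Gamma^2 .$$
By the choice of $J$,
$$2^{-J}\beta\,\bar\Gamma\lesssim2^{-J/2}\beta\sqrt{\delta+d_Q}\le\sqrt\delta ,$$
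so the first term dominates. Finally, $\log(J+1)\lesssim d_Q+\log\log(3\beta+1/\delta)$. ∎

### C.3 Proofs for Section 3.3

#### Proof of Corollary 7

We have $\mathcal B(P;\Phi)\le\delta$ and $\omega_iP_i\le P$. Apply Theorem 3. ∎

#### Proof of Corollary 8

Let $\bar Q=(Q\wedge(P/\omega))/(1-\eta)$. Then $(\omega/2)\bar Q\le P$ and $(1-\eta)\bar Q\le Q$.

Use the estimator $\mathbb E_{\bar Q}[X_0|Z_t]$, choosing a version with values in the closed convex hull of the support of $Q$. Its squared error under $Q$ is at most $1-\eta$ times its squared error under $\bar Q$, plus $\eta\varrho^2$. The Bayes error from $X_t$ under $Q$ is at least $1-\eta$ times the Bayes error under $\bar Q$. Subtracting,
$$\delta_Q(t)\le\delta_{\bar Q}(t)+\frac{\eta\varrho^2}{\sigma^2(t)} .$$
Since $\int_{t_0}^T\frac{dt}{h(t)\sigma^2(t)}\le\frac1{t_0}$, applying Theorem 3 to $\bar Q$ completes the proof. ∎
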